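# Nonparametric Personalized Pricing with a Price Guarantee: Cantor Sets and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that personalizes prices may wish to guarantee that no customer is charged much more than a similar customer was charged earlier. We determine the cost of this guarantee in the nonparametric model of Chen and Gallego (2021). In that model the covariate has dimension $d$, the revenue loss lies between $M_2$ and $M_3$ times the squared pricing error, and the optimal regret exponent is $(2+d)/(4+d)$. We show that with the guarantee and unimodal revenue, the minimax regret is $T^{(2+D)/(4+D)+o(1)}$, where $D=\max\{d,2+\gamma\}$. Here $\gamma\in[0,1)$ is the dimension of a Cantor set determined explicitly by $M_3/M_2$; the ratio $8$ gives the middle-thirds set. If the covariate has a bounded density, then $D=(4+2\gamma)/3$ for $d=1$ and $D=d$ otherwise. If unimodality is dropped, the minimax regret is linear.

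## 1. Introduction

Personalized pricing is easiest to defend when similar customers pay similar prices. In the model of Chen and Gallego (2021), a firm that knows its demand behaves this way automatically, because the optimal price is Lipschitz in the customer's covariate. A firm that is learning need not. Their Adaptive Binning and Exploration (ABE) algorithm cycles through several prices in each bin, so a customer may be charged more than an identical customer who has just left.

We ask what it costs the learning firm to promise that

$$p_t\le p_s+L\|X_t-X_s\|\qquad\text{for all }s<t,\tag{1}$$

where $X_t$ and $p_t$ are the covariate and the price in period $t$. We take $L$ larger than the Lipschitz constant of the optimal price. The clairvoyant then satisfies (1), and any cost is due to learning.

The guarantee creates two difficulties. First, mistakes are permanent. To find the optimal price the firm must try a lower one, and that price caps what it can charge nearby customers for the rest of the horizon.

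Second, revenue need not be concave. The model only places the revenue loss between $M_2(p-p^*)^2$ and $M_3(p-p^*)^2$. As the firm lowers its price it may meet *false peaks*, which are prices that look optimal from above. It must slow down at each of them, so the regret depends on how many can fit between the two parabolas.

In this paper we solve that packing problem and obtain the exact regret exponent. Let $\kappa=M_3/M_2>1$ and define

$$\gamma=\gamma(\kappa)=\begin{cases}0,&\kappa\le2,\\[4pt] \dfrac{\log 2}{\log\left(2+\dfrac{1}{\sqrt{\kappa/2}-1}\right)},&\kappa>2.\end{cases}\tag{2}$$

For unimodal revenue, the exponent of $T$ in the minimax regret is as follows.

| | No guarantee | Guarantee, bounded density | Guarantee, any distribution |
|---|---|---|---|
| $d=1$ | $3/5$ | $(5+\gamma)/(8+\gamma)$ | $(4+\gamma)/(6+\gamma)$ |
| $d=2$ | $2/3$ | $2/3$ | $(4+\gamma)/(6+\gamma)$ |
| $d\ge3$ | $(2+d)/(4+d)$ | $(2+d)/(4+d)$ | $(2+d)/(4+d)$ |

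The constants $M_2$ and $M_3$, which ordinarily affect only the leading factor of the regret, now determine its exponent. The exponent increases strictly and continuously with their ratio once the ratio exceeds $2$. With three or more covariates the effect disappears, and our policy keeps the guarantee while matching the bound for ABE, including its logarithmic factor.

### 1.1 Literature Review

Condition (1) is the *fairness in hindsight* of Gupta and Kamble (2021), a temporal form of the individual fairness of Dwork et al. (2012). Gupta and Kamble treat finitely many contexts and utility models. Salem et al. (2021) obtain regret $\tilde O(\sqrt T)$ for finitely many groups with smooth convex losses satisfying a Polyak–Łojasiewicz inequality. With continuous covariates, Chen et al. (2023) and Xue et al. (2026) impose Lipschitz fairness within each period, and the latter name constraints across periods as an open direction.

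Without covariates, (1) is the markdown constraint. Chen (2021) and Jia et al. (2021) establish the rate $T^{3/4}$ for Lipschitz unimodal revenue and show that unimodality cannot be dropped. Jia et al. (2021) also obtain $\tilde O(T^{5/7})$ under twice differentiability, and Jia et al. (2023) treat parametric families. For a point-mass covariate, our results give the exact markdown exponent $(4+\gamma)/(6+\gamma)$ under two-sided quadratic growth. It is below $5/7$ for every $\kappa$ and tends to $5/7$ as $\kappa\to\infty$. We know of no earlier markdown result whose exponent depends on a condition number.

Several ingredients are borrowed. Lowering the price until revenue visibly falls, and proving lower bounds by stopping times, come from Chen (2021) and Jia et al. (2021). Salem et al. (2021) also adapt the speed of a monotone search to the data. Passing information from coarse bins to fine ones follows Perchet and Rigollet (2013) and Chen and Gallego (2021). Our contributions are the sharp count of false peaks, a sampling rule that attains it, and a placement of experiments that works for every covariate distribution.

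## 2. Problem Formulation

In period $t\le T$ the firm observes $X_t\in[0,1)^d$ and charges $p_t\in[0,1]$. It earns $Z_t\in\{0,p_t\}$ with conditional mean $f(X_t,p_t)$, where $f$ is unknown. Let $p^*(x)$ maximize $f(x,\cdot)$, and let $f^*(x)$ be the maximum. All distances are Euclidean. A possibly randomized, non-anticipating policy is *admissible* if (1) holds almost surely.

### 2.1 Regret

The regret of a policy is

$$R(T)=\sum_{t=1}^T\mathsf E\big[f^*(X_t)-f(X_t,p_t)\big].$$

We study its minimax value over admissible policies.

### 2.2 Assumptions

**Assumption 1.** The covariates are i.i.d. with unknown law $\mu$. Given $(X_t,p_t)$, the revenue $Z_t$ is independent of the past.

For a hyper-rectangle $B$ of positive mass, let $f_B(p)=\mathsf E[f(X,p)\mid X\in B]$. For $B=\{x\}$, let $f_B=f(x,\cdot)$.

**Assumption 2.** There are known constants $0<M_2<M_3$ and $0<M_4<L$ such that, for every such $B$:

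1. $f_B$ has a maximizer $p^*(B)$, and $M_2(p-p^*(B))^2\le f_B(p^*(B))-f_B(p)\le M_3(p-p^*(B))^2$ for all $p$.
2. $\inf_{x\in B}p^*(x)\le p^*(B)\le\sup_{x\in B}p^*(x)$.
3. The function $p^*(x)$ is $M_4$-Lipschitz.

These are Assumptions 1 and 3 of Chen and Gallego (2021). We do not need their Lipschitz condition on $f$, although all our hard instances satisfy it. We add one side of unimodality.

**Assumption 3.** For each $x$, the function $f(x,\cdot)$ is nonincreasing on $[p^*(x),1]$.

**Proposition 1.** *Let $M_3\le1/4$ and let $\mu$ be uniform. Under Assumptions 1 and 2 alone, every admissible policy has worst-case regret $\Omega(T)$.*

We consider two settings. In the setting $\alpha=0$, the law $\mu$ is arbitrary. In the setting $\alpha=d$, it has a density bounded above by a constant. The *effective dimension* is

$$D=\max\Big\{d,\ \frac{4+2\gamma}{2+\alpha}\Big\}.$$

The letters $c$ and $C$ denote positive constants that depend only on $d,L,M_2,M_3,M_4$ and the density bound, if there is one.

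## 3. The ABP Algorithm

We call our policy Adaptive Binning with Pilots (ABP).

### 3.1 Preliminary Concepts

A *bin* of level $k\le K$ is a half-open dyadic cube of side $\Delta_k=2^{-k}$. Write $\ell(S)$ for the side of a bin $S$, and let $\delta=\Delta_K$. The constants $K,\rho,J,W,\xi,n_0$ are specified in Section 3.4.

The firm keeps a *price list* $\pi$, initially equal to $1$ everywhere, and charges $\pi(X_t)$. To *post* a price $q$ on $S$ is to replace $\pi$ by its minimum with the *cone* $q+L\operatorname{dist}(\cdot,S)$. The list is always $L$-Lipschitz and never increases, so (1) holds on every sample path.

Experiments take place in selected bins called *sites*. Let $\hat\mu$ be the empirical law of the first $n_0$ covariates, and let $b_k=\delta^2\Delta_k^d$.

**Definition 1.** A bin $S$ is *$k$-heavy* if $\hat\mu(S)\ell(S)^2\ge b_k$. Its *zone* is $N(S)=\{x:\operatorname{dist}(x,S)\le2\rho\,\ell(S)\}$. A site $S$ *serves* a level-$k$ bin $B$ if $\operatorname{dist}(B,S)\le\rho\,\ell(S)+J\Delta_k$.

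### 3.2 Intuition

A pilot lowers the price on one site until revenue falls. It overshoots by $O(\ell(S))$, which costs about $\mu(S)\ell(S)^2$ in every later period. In return, it locates the optimal price on a much larger surrounding region. Small sites do little damage but receive few customers. We choose them as small as possible subject to being heavy.

The duration of a pilot is governed by false peaks. Suppose revenue fits between the two parabolas above each of two prices that are $G$ apart. Comparing both fits at distance $G/(\kappa-1)$ above the higher price shows that the two revenues differ by an amount in

$$\Big[\frac{\kappa}{\kappa-1}M_2G^2,\ \kappa M_2G^2\Big].$$

Revenue differences add along a sequence of false peaks. Every run of consecutive gaps therefore satisfies

$$\Big(\sum G_l\Big)^2\le(\kappa-1)\sum G_l^2.\tag{3}$$

This rules out long runs of equal gaps. For $\kappa>2$, we show that a Cantor set has the largest dimension that (3) allows, namely (2).

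### 3.3 Description of the Algorithm

**Algorithm 1: the pilot on a site $S$.** Let $\eta=M_4\sqrt d\,\ell(S)$, $q_0=\inf_S\pi$ and $q_i=q_0-i\eta$. Step $i=0,1,\dots$ runs as follows.

1. Post $q_i$ on $S$.
2. After the $n$th customer from $S$ in this step, form an interval centered at the average revenue of these $n$ customers, with half-width $w_n=\sqrt{2\log T/n}$.
3. Call $u\in[0,1]$ a *candidate* if there is a number $V$ such that every interval this pilot has formed, at any price $q$, meets $[V-M_3(q-u)^2,\ V-M_2(q-u)^2]$.
4. End the step at the first $n\ge1$ for which $w_n\le\xi M_2\max\{\eta,|q_i-u|\}^2$ for every candidate $u$. Let $I_i$ be the last interval.
5. Stop if $q_i<\eta$, or if $I_i$ lies strictly below $I_j$ for some $j<i$.

**Algorithm 2: ABP.** Charge $1$ for $n_0$ periods and compute $\hat\mu$. Declare the root bin open. In stage $k=0,\dots,K$:

1. Process the open level-$k$ bins $B$ in any order.
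   - If $B$ is not $k$-heavy, *drop* it and go to the next bin.
   - If no existing site serves $B$, start from $S=B$. While some $k$-heavy bin of side $\ell(S)/2$ meets $N(S)$, replace $S$ by such a bin. Make the final $S$ a site of stage $k$.
   - If $B$ lies in the zone of a site, *retire* it. Otherwise, if $k<K$, open its $2^d$ children.
2. Divide the sites of stage $k$ greedily into groups, so that two sites in a group are at distance at least $(\rho+W/(L-M_4))\Delta_k$.
3. Run the groups one after another. The pilots in a group run simultaneously.

After stage $K$, keep the list unchanged.

### 3.4 Choice of Parameters

For $T\ge3$, set

$$K=\Big\lfloor\frac{\log_2T}{4+D}\Big\rfloor,\qquad n_0=\lceil18\,\delta^{-2-d}\log T\rceil,$$

$$\rho=1+\frac{4M_4\sqrt{\kappa d}}{L-M_4},\qquad J=5\rho+\sqrt d,\qquad W=1+26LJ\sqrt d.$$

Take $\xi=1/8$ if $d\ge3$ or $d=\alpha=2$, and $\xi=1/(8\log T)$ otherwise. Both $T\delta^2$ and $\delta^{-2-D}$ are of order $T^{(2+D)/(4+D)}$.

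## 4. Regret Analysis: Upper Bound

**Theorem 1.** *ABP is admissible. Under Assumptions 1–3, its regret satisfies the following bounds.*

*(a) If $d\ge3$, or if $d=\alpha=2$, then $R(T)\le C\,T^{\frac{2+d}{4+d}}\log^2T$.*

*(b) In the remaining cases, $R(T)\le C\,T^{\frac{2+D}{4+D}}\log^6T$ if $\kappa\ne2$, and $R(T)\le T^{\frac{2+D}{4+D}+o(1)}$ if $\kappa=2$.*

The proof is in Appendix B.1 and has three parts.

First, we show that at most $O((\Delta/\ell)^\gamma)$ points with spacing at least $\ell$ can satisfy (3) in an interval of length $\Delta$. In an extremal configuration, the runs for which the constraint is tight form a binary tree, and the symmetric split is the most efficient one at every node.

Second, the prices at which a pilot is slow satisfy (3) approximately. A stage-$k$ pilot on a site of side $\ell$ therefore needs only about $\ell^{-4}(\Delta_k/\ell)^\gamma$ customers.

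Third, the permanent damage is $O(\delta^2)$ per period for each stage, while the temporary loss during stage $k$ is $O(\Delta_k^2)$ per period. Multiplying the latter by the duration of the stage gives the theorem.

## 5. Regret Analysis: Lower Bound

We construct revenue functions that do not depend on $x$. Assume $M_3\le1/4$, which keeps purchase probabilities below one. Put $\bar M=(M_2+M_3)/2$, and fix $\lambda\in(0,1/2]$ with $\bar M+M_3\lambda^2\le M_3(1-\lambda)^2$. Given a function $h$ on $[1-\lambda,1]$ and a point $a$ of that interval, define

$$h^a(p)=\begin{cases}h(p),&p\ge a,\\ h(a)\,p(2a-p)/a^2,&p\le a.\end{cases}$$

For small $\eta$ we choose $h$ and false peaks $a_1>\dots>a_m$ as follows.

**The case $\kappa>2$.** Let $r=(\sqrt{\kappa/2}-1)/(2\sqrt{\kappa/2}-1)$, so that

$$2r^\gamma=1,\qquad 2(1-r)^2=\kappa(1-2r)^2.\tag{4}$$

Start from $[1-\lambda,1]$. Replace each interval by its two end pieces of relative length $r$, and do this $n\ge1$ times. There remain $2^n$ intervals of length $\eta=\lambda r^n$. List their endpoints as $1=z_0>z_1>\cdots$. Let $h$ be the continuous function with $h(1)=\bar M$ and

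$$h(p)=h(z_j)-M_3(p-z_j)^2\quad\text{on }[z_j,z_{j-1}].$$

The false peaks are the upper endpoints of the highest $m=2^{n-1}$ intervals.

**The case $\kappa\le2$.** Let $P(p)=\bar M(1+\lambda^2)-M_3(p-1+\lambda)^2$ and $h=\max\{P,\bar M\}$. Take $m=1$ and $a_1=1$.

In both cases $m\ge c\,\eta^{-\gamma}$. Put $f_0=h^{1-\lambda}$ and $f_i=h^{a_i}$ for $1\le i\le m$. Under $f_0$, the firm loses a constant amount per period until it has passed every $a_i$. Before passing $a_i$, it must rule out $f_i$.

**Theorem 2.** *Let $M_3\le1/4$. In either setting and for all large $T$, every admissible policy has*

$$R(T)\ge c\,T^{\frac{2+D}{4+D}}$$

*on some instance satisfying Assumptions 1–3. In this instance $f$ is Lipschitz and unimodal in the price, and the purchase probability decreases with the price.*

When $D=d$, this is the lower bound of Chen and Gallego (2021), rescaled to our constants. The construction above covers $D>d$. Both proofs are in Appendix B.2.

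## 6. Future Research

The exponent is determined for every $d$ and every $\kappa>1$, but we have not optimized the logarithmic factors. At $\kappa=2$, the gap in case (b) is only shown to be $T^{o(1)}$. Two boundary questions remain. At $L=M_4$, an overshoot is no longer confined to a ball of comparable radius, and the exponents may change. Also, the pilot uses $M_2$ and $M_3$, and we do not know whether the exponents in case (b) can be attained without them.

# Appendix

## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $\kappa,\ \gamma,\ D$ | The ratio $M_3/M_2$, the dimension (2), and the effective dimension |
| $\Delta_k,\ \delta$ | The side of a level-$k$ bin and of a finest bin |
| $b_k$ | The damage budget $\delta^2\Delta_k^d$ of a stage-$k$ site |
| $\ell(S),\ N(S)$ | The side and the zone of $S$ |
| $\pi_t$ | The price list in force when customer $t$ arrives |

## B. Proofs

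We repeatedly use the identity

$$s_1^2+s_2^2+(\kappa-1)G^2-(s_1+G+s_2)^2=\kappa G^2-2(s_1+G)(s_2+G).\tag{5}$$

### B.1 Upper Bound in Section 4

**Lemma 1.** *Let $\kappa>2$. If $s_1,s_2,G>0$ and $2(s_1+G)(s_2+G)=\kappa G^2$, then $s_1^\gamma+s_2^\gamma\le(s_1+G+s_2)^\gamma$.*

*Proof.* Scale so that $G=1-s_1-s_2$. The function

$$F(s_1,s_2)=\Big(1+\frac{s_1}G\Big)\Big(1+\frac{s_2}G\Big)=\frac{(1-s_1)(1-s_2)}{G^2}$$

is strictly increasing in each variable, and $F(r,r)=\kappa/2$ by (4). It suffices to show that $F\ge F(r,r)$ on the curve $s_1^\gamma+s_2^\gamma=1$, since every point above the curve then has $F>\kappa/2$.

Write the curve as $s_1=x^\nu$, $s_2=y^\nu$, with $\nu=1/\gamma>1$ and $y=1-x$. The point $(r,r)$ corresponds to $x=1/2$. By symmetry, it is enough to show that $F$ is nondecreasing in $x\in[1/2,1)$.

Suppose $\nu\ge2$. With $\psi(s)=(2s+G)/(s+G)$, differentiation gives

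$$\frac{d}{dx}\log F=\frac\nu G\big(s_1^{1-\gamma}\psi(s_2)-s_2^{1-\gamma}\psi(s_1)\big).$$

For fixed $G$,

$$\frac{s\psi'(s)}{\psi(s)}=\frac{sG}{(2s+G)(s+G)}\le\frac13<1-\gamma.$$

So $s^{1-\gamma}/\psi(s)$ is increasing, and the derivative of $\log F$ is nonnegative.

Suppose $1<\nu<2$. We have $F=1/G+(xy)^\nu/G^2$, and $G=1-x^\nu-y^\nu$ is nonincreasing in $x$. Moreover,

$$\frac{2xyG}{\nu}\,\frac d{dx}\log\frac{G}{(xy)^{\nu/2}}=(x-y)-(x^\nu-y^\nu).$$

The right side is convex on $[1/2,1]$ and vanishes at both ends, so it is nonpositive. Both terms of $F$ are therefore nondecreasing. ∎

**Lemma 2.** *Let $\kappa>2$, $s>0$ and $G_1,\dots,G_{n-1}\ge0$. For $1\le i\le j\le n$, put*

$$\Sigma_{ij}=(j-i+1)s+\sum_{l=i}^{j-1}G_l,\qquad Q_{ij}=(j-i+1)s^2+(\kappa-1)\sum_{l=i}^{j-1}G_l^2.$$

*If $\Sigma_{ij}^2\le Q_{ij}$ for all $i\le j$, then $n\le(\Sigma_{1n}/s)^\gamma$.*

*Proof.* We use the uncrossing method familiar from combinatorial optimization. By compactness, we may replace $(G_l)$ by a feasible vector that minimizes $\Sigma_{1n}$ and, subject to that, maximizes $Q_{1n}$. Let $e_{ij}=Q_{ij}-\Sigma_{ij}^2$, and call $[i,j]$ *tight* if $e_{ij}=0$. Singletons are tight. Every $G_l$ is positive, since otherwise $e_{l,l+1}=-2s^2$.

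Two tight intervals that share an index are nested. Indeed, if $i<i'\le j<j'$ and both $[i,j]$ and $[i',j']$ were tight, then

$$e_{ij'}+e_{i'j}=-2(\Sigma_{ij}-\Sigma_{i'j})(\Sigma_{i'j'}-\Sigma_{i'j})<0,$$

contradicting feasibility. Every gap lies inside a tight interval, since otherwise it could be shortened. These two facts imply that $[1,n]$ is tight.

Let $I$ be a tight interval with more than one index. Its maximal proper tight subintervals partition it. Suppose there are at least three parts, and let $G_l\ge G_{l'}$ be two different gaps separating parts. Any tight interval containing one of these gaps contains $I$, and hence both gaps. Increase $G_l$ and decrease $G_{l'}$ by the same small amount. This preserves feasibility and $\Sigma_{1n}$ but increases $Q_{1n}$, a contradiction.

So $I$ consists of exactly two tight parts, with $\Sigma$-values $s_1,s_2$, and one gap $G$. By (5), $2(s_1+G)(s_2+G)=\kappa G^2$. Lemma 1 and induction give $\Sigma_{ij}^\gamma\ge(j-i+1)s^\gamma$ for every tight $[i,j]$, and in particular for $[1,n]$. ∎

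**Lemma 3.** *Consider the pilot on a stage-$k$ site $S$ with $\mu(S)>0$. Let $\ell=\ell(S)$ and $\bar p=\sup_Sp^*$. Suppose $\bar p-\eta\le q_0\le\bar p+W\Delta_k$. As long as every interval formed at a price $q$ contains $f_S(q)$, the following hold.*

1. *Every posted price is at least $\bar p-4\sqrt\kappa\,\eta$. If the pilot stops, its last price is at most $\bar p+\eta$.*
2. *The pilot uses at most $C\xi^{-2}(\log T)\,\ell^{-4}(\Delta_k/\ell)$ customers.*
3. *If $\xi\le c$, it uses at most $C\xi^{-3}(\log T)^2\,\ell^{-4}(\Delta_k/\ell)^{\gamma(\kappa')}$ customers, where $\kappa'=\kappa+C\xi$.*

*Proof.* Write $g=f_S$ and $a=p^*(S)$. By Assumption 2, $a\in[\bar p-\eta,\bar p]$, and $a$ is always a candidate. The candidate set only shrinks. Hence, if $u$ is a candidate at the end of step $j$ or later, the half-width $\omega_j$ of $I_j$ satisfies

$$\omega_j\le\xi M_2\max\{\eta,|q_j-u|\}^2.\tag{6}$$

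*Part 1.* Suppose $q_i=a-z$ with $z\ge2\sqrt\kappa\,\eta$. Since $q_0\ge a-\eta$, some $j<i$ has $|q_j-a|\le\eta$. Then

$$g(q_j)-g(q_i)\ge M_2z^2-M_3\eta^2\ge\tfrac34M_2z^2.$$

By (6), $2\omega_i+2\omega_j\le\tfrac12M_2z^2$, so the pilot stops after step $i$. All its prices are thus at least $a-(2\sqrt\kappa+1)\eta\ge\bar p-4\sqrt\kappa\,\eta$.

By Assumption 3, $g$ is nonincreasing on $[\bar p,1]$. The pilot can therefore stop only at a price below $\bar p$ or below $\eta$.

*Part 2.* The prices span a range of length at most $C\Delta_k$, so there are at most $C\Delta_k/\ell$ steps. Each step, finished or not, uses at most $1+2\log T/(\xi M_2\eta^2)^2$ customers.

*Part 3.* An unfinished step and all steps with one customer are within the stated bound. For a finished step with $n_i\ge2$ customers, define $s_i$ by $\xi M_2s_i^2=w_{n_i-1}$. Then

$$n_i\le C\xi^{-2}s_i^{-4}\log T.\tag{7}$$

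The step did not end after $n_i-1$ customers. At that moment some candidate $u$, with its value $V$, satisfied $\max\{\eta,|q_i-u|\}<s_i$.

For $s\ge\eta$, call step $i$ *$s$-slow* if $s_i\le s$. For such a step, $|V-g(q_i)|\le M_3s^2+2\xi M_2s^2\le2M_3s^2$. Let $j<i$ satisfy $z=q_j-q_i\ge s/\xi$. Then $|q_j-u|\in[(1-\xi)z,(1+\xi)z]$, and (6) gives $\omega_j\le2\xi M_2z^2$. Also, $V-g(q_j)$ is within $2\omega_j$ of $[M_2(q_j-u)^2,M_3(q_j-u)^2]$. Combining these facts,

$$(1-C\xi)z^2\le\frac{g(q_i)-g(q_j)}{M_2}\le(\kappa+C\xi)z^2.\tag{8}$$

Now take $s$-slow steps $i<i'\le\kappa i$ with $G=q_i-q_{i'}\ge\kappa s/\xi$. Let $j=i-\lceil(i'-i)/(\kappa-1)\rceil$, which is nonnegative. Then $z=q_j-q_i$ lies in $[G/(\kappa-1),\,G/(\kappa-1)+\eta]$, with $z\ge s/\xi$ and $\eta\le\xi G$. Applying (8) to the pairs $(j,i')$ and $(j,i)$ gives

$$\frac{g(q_{i'})-g(q_i)}{M_2}\ge(1-C\xi)(G+z)^2-(\kappa+C\xi)z^2\ge\Big(\frac\kappa{\kappa-1}-C\xi\Big)G^2.\tag{9}$$

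Split the step indices into $\{0\}$ and the blocks $[\kappa^b,\kappa^{b+1})$, $b\ge0$. There are $O(\log T)$ blocks. In one block, take a maximal set of $s$-slow steps whose prices are at least $\kappa s/\xi$ apart, and let $G_l$ be its consecutive price gaps.

For any run of $v\ge1$ consecutive gaps, (9) bounds the total revenue increase from below, and (8) bounds each increment from above. Since $(v+1)s\le2\xi\sum G_l$, for $\xi\le c$ we obtain

$$\Big((v+1)s+\sum G_l\Big)^2\le(\kappa'-1)\sum G_l^2,\qquad\kappa'=\kappa+C\xi.$$

If $\kappa'\le2$, this is impossible for $v=1$, so the set has at most one element. Otherwise Lemma 2 applies with $\kappa'$. In either case the set has at most $C(\Delta_k/\ell)^{\gamma(\kappa')}$ elements. By maximality, the number of $s$-slow steps in all blocks is at most

$$C\log T\cdot\frac{s}{\xi\eta}\,(\Delta_k/\ell)^{\gamma(\kappa')}.$$

Apply (7) to the steps with $s/2<s_i\le s$, and sum over $s=2\eta,4\eta,\dots$. The sum is geometric and gives the claim. ∎

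**Proof of Theorem 1.** Admissibility was shown in Section 3.1. We may assume that $T$ is large.

*The good event.* There are at most $2\delta^{-d}\le2T$ bins. With probability $1-O(1/T)$, the following hold for all bins $S$, levels $k$, starting periods and $n\le T$.

- **(E1)** If $S$ is $k$-heavy, then $\mu(S)\ell(S)^2\ge b_k/2$. Otherwise $\mu(S)\ell(S)^2\le2b_k$.
- **(E2)** Over the next $n$ arrivals in $S$, the average of $Z_t-\mu(S)^{-1}\int_Sf(x,\pi_t(x))\,d\mu$ is at most $w_n$ in absolute value.
- **(E3)** The next $\lceil8(n+4\log T)/\mu(S)\rceil$ periods, if they fit in the horizon, contain at least $n$ arrivals in $S$.

For (E1), each threshold $b_k/\ell(S)^2$ is at least $\delta^{2+d}$, so Chernoff's bound gives failure probability at most $T^{-3}$ for each pair $(S,k)$. For (E2), the list $\pi_t$ is fixed before $X_t$ arrives. The terms are thus martingale differences with range one, and the Azuma–Hoeffding inequality gives $2T^{-4}$. For (E3), Chernoff's bound gives $T^{-4}$. The bad event contributes $O(1)$ to the regret, so we work on the good event.

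*Separation of sites.* Let $S$ be created for $B$ in stage $k$. The side halves at each move of the search, so every point of $S$ is within $(4\rho+\sqrt d)\Delta_k=(J-\rho)\Delta_k$ of $B$. In particular $S$ serves $B$. No previously created site $S'$ serves $B$, and therefore

$$\operatorname{dist}(S,S')>\rho\,\ell(S')+\rho\Delta_k.\tag{10}$$

Sites of stage $k$ are thus more than $\rho\Delta_k$ apart, and have diameter at most $\sqrt d\,\Delta_k$. A volume argument shows that each stage has $O(1)$ groups.

*The pilots work as intended.* We show by induction over time that every pilot satisfies the hypotheses of Lemma 3. For a pilot that has satisfied them so far, part 1 of the lemma and the Lipschitz continuity of $p^*$ give

$$q+L\operatorname{dist}(x,S)\ge p^*(x)+(L-M_4)\big(\operatorname{dist}(x,S)-\rho\,\ell(S)\big)\tag{11}$$

for each posted price $q$. Once the pilot has stopped, they also give

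$$\pi(x)\le p^*(x)+2L\big(\sqrt d\,\ell(S)+\operatorname{dist}(x,S)\big).\tag{12}$$

Consider an open bin of level $k\ge1$. Its parent is served by a site $S'$ of an earlier stage and is not contained in $N(S')$. Every point of the parent is within $\rho\ell(S')+4J\Delta_k$ of $S'$. Some point is farther than $2\rho\ell(S')$, so $\rho\ell(S')<4J\Delta_k$. By (12), $\pi-p^*\le24LJ\sqrt d\,\Delta_k$ on the parent. Since $\pi-p^*$ is $2L$-Lipschitz, from the start of stage $k$ onward we have

$$\pi\le p^*+W\Delta_k\quad\text{on all open level-}k\text{ bins and all sites of stage }k.\tag{13}$$

For $k=0$, this holds because $W\ge1$.

When the pilot on a stage-$k$ site $S$ starts, each site $S'$ that ran earlier is at distance at least $\rho\ell(S')$ from it. This follows from (10), whichever of the two was created first. By (11), $\pi\ge p^*$ on $S$ at that time. Together with (13), this gives the required bounds on $q_0$.

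By (11) and the spacing within a group, the cones of concurrent pilots are at least $p^*+W\Delta_k\ge q_0$ on $S$. Customers in $S$ are therefore charged exactly the price that its pilot posts. By (E2), its intervals contain the corresponding values of $f_S$. This completes the induction.

*Loss per period.* Fix a period in stage $k$, or after the last stage with $k=K$. We claim that

$$(\pi(x)-p^*(x))^2\le C\Big(\Delta_k^2+\sum_{\text{sites }S:\ \ell(S)>\delta}\ell(S)^2\,\mathbb I_{\{x\in N(S)\}}+\sum_{\text{dropped }B}\ell(B)^2\,\mathbb I_{\{x\in B\}}\Big).\tag{14}$$

If $\pi(x)<p^*(x)$, then (11) shows that $x\in N(S)$ and $p^*(x)-\pi(x)\le C\ell(S)$ for some site $S$. If $\pi(x)\ge p^*(x)$, then $x$ lies in an open level-$k$ bin, or in a bin dropped or retired in an earlier stage. The first two cases follow from (13) and the third from (12). Sites of side $\delta$ are absorbed by the term $\Delta_k^2$. This proves (14).

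If a stage-$j$ site has $\ell(S)>\delta$, its zone is covered by $O(1)$ bins of side $\ell(S)/2$, none of which is $j$-heavy. By (E1), $\mu(N(S))\ell(S)^2\le Cb_j$. Likewise, a bin dropped in stage $j$ has $\mu(B)\ell(B)^2\le2b_j$. Stage $j$ has at most $\Delta_j^{-d}$ objects of each kind, and $\Delta_j^{-d}b_j=\delta^2$. Integrating (14) and using Assumption 2, the expected loss in the period is at most $C(\Delta_k^2+\delta^2\log T)$.

*Duration of a stage.* Lemma 3 bounds the number of customers in a pilot by $C\Lambda\ell^{-4}(\Delta_k/\ell)^\beta$. In case (a) we take $\Lambda=\log T$ and $\beta=1$. In case (b) we take $\Lambda=\log^5T$ and $\beta=\gamma(\kappa+C/\log T)$.

Every stage-$k$ site has $\mu(S)\ge b_k/(2\ell^2)$. It also satisfies

$$\Delta_k/\ell\le C(\Delta_k/\delta)^{2/(2+\alpha)}.$$

For $\alpha=0$ this follows from $\ell\ge\delta$, and for $\alpha=d$ from $\mu(S)\le C\ell^d$. By (E3), the duration of stage $k$ multiplied by $\Delta_k^2$ is at most

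$$C\Lambda\,\delta^{-2}\Delta_k^{-d}(\Delta_k/\delta)^{\frac{4+2\beta}{2+\alpha}}\le C\Lambda\,\delta^{-2-D_\beta},\qquad D_\beta=\max\Big\{d,\frac{4+2\beta}{2+\alpha}\Big\}.$$

The inequality holds because the left side is monotone in $\Delta_k\in[\delta,1]$. Summing over stages,

$$R(T)\le n_0+C\,T\delta^2\log T+C\Lambda\,\delta^{-2-D_\beta}\log T.$$

In case (a), $D_\beta=D=d$. In case (b) with $\kappa\ne2$, we have $D_\beta=D+O(1/\log T)$, so $\delta^{-D_\beta}\le C\delta^{-D}$. For $\kappa=2$, continuity of $\gamma$ gives $D_\beta=D+o(1)$. ∎

### B.2 Lower Bound in Section 5

**Proposition 2.** *The functions $f_0,\dots,f_m$ satisfy Assumptions 2 and 3 and have the properties listed in Theorem 2. Their optimal prices are $1-\lambda,a_1,\dots,a_m$. For small $\eta$ and $i\ge1$,*

$$|f_i(p)-f_0(p)|\le\eta\,(a_i-p)^+\qquad\text{for }p\ge a_i-\eta.\tag{15}$$

*Moreover, $a_i-a_{i+1}\ge\eta$ and $a_m-\eta\ge1-\lambda/2$.*

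*Proof.* Let $\kappa>2$. We show by induction on $n$ that every run of gaps between the points $z_j$ satisfies (3). Scale the initial interval to length one. For $n=0$ the claim is $1\le\kappa-1$.

A run within one half satisfies (3) by the induction hypothesis. Any other run consists of the central gap $G=1-2r$ and runs of lengths $s_1,s_2\le r$ in the two halves. By (4), $2(s_1+G)(s_2+G)\le\kappa G^2$. The claim follows from (5) and the induction hypothesis.

For $p\in[z_i,z_{i-1}]$ and $j\ge i$, we have $h(z_j)-h(p)=M_3\big(\sum G_l^2+(p-z_i)^2\big)$, where the sum is over the gaps between $z_j$ and $z_i$. This is at most $M_3(p-z_j)^2$. By (3) and the Cauchy–Schwarz inequality, it is at least

$$M_3\Big(\frac{(z_i-z_j)^2}{\kappa-1}+(p-z_i)^2\Big)\ge M_2(p-z_j)^2.$$

For $\kappa\le2$, we have $h(1-\lambda)-h(p)=\min\{M_3(p-1+\lambda)^2,\bar M\lambda^2\}$, which also lies between the two parabolas.

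In both cases, the choice of $\lambda$ gives $h(a)/a^2\in[M_2,M_3]$ at each peak $a$. This proves the quadratic bounds below the peak. The purchase probability $h^a(p)/p$ is decreasing and lies in $[M_2,1/2]$. The function $h^a$ is unimodal and $2M_3$-Lipschitz. Parts 2 and 3 of Assumption 2 hold because nothing depends on $x$.

Finally, $f_i=f_0$ on $[a_i,1]$. On $[a_i-\eta,a_i]$, the slopes of both functions are at most $2M_3\eta\le\eta/2$ in absolute value. For $\kappa\le2$, this uses that $h$ is constant near $1$. This proves (15), and the spacing claims are immediate. ∎

**Proof of Theorem 2 when $D>d$.** Either $\alpha=0$, and we take $\mu$ to be a point mass, or $\alpha=d=1$, and we take $\mu$ uniform. Let $\mathsf P_i$ and $\mathsf E_i$ refer to $f_i$, and let $H=\lfloor T/2\rfloor$. Define

$$U_t(x)=\min\Big\{1,\ \min_{s\le t}\big(p_s+L\|x-X_s\|\big)\Big\},\qquad\Phi_t(a)=\int\big((a-U_t)^+\big)^2d\mu.$$

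The guarantee forces $p_t\le U_{t-1}(X_t)$, and $\Phi_t(a)$ is nondecreasing in $t$ and in $a$. Under $f_i$ with $i\ge1$, it follows that

$$R(T)\ge\tfrac12M_2T\,\mathsf E_i\Phi_H(a_i).\tag{16}$$

Fix $i$, and put $y_t=(a_i-p_t)^+$ and $v_t=(a_i-U_{t-1}(X_t))^+$. The ball of radius $y_t/(8L)$ around $X_t$ has mass at least $cy_t^\alpha$. On this ball, $(a_i-U_t)^+\ge7y_t/8$ and $(a_i-U_{t-1})^+\le v_t+y_t/8$. Hence there is a constant $c_1\in(0,1]$ such that

$$\Phi_t(a_i)\ge c_1y_t^{2+\alpha},\qquad\Phi_t(a_i)-\Phi_{t-1}(a_i)\ge c_1y_t^{2+\alpha}\,\mathbb I_{\{y_t>2v_t\}}.\tag{17}$$

Let $\epsilon=c_1\eta^{2+\alpha}$. Let $\tau_i$ be the first $t\le H$ with $\Phi_t(a_i)\ge\epsilon$, or $H+1$ if there is none. With $\tau_0=0$, we have $\tau_0\le\tau_1\le\dots\le\tau_m$. By (17), $p_t>a_i-\eta$ for $t<\tau_i$. Under $f_0$, every period before $\tau_m$ therefore loses at least $M_2\lambda^2/4$, so

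$$R(T)\ge c\,(\mathsf E_0\tau_m-1).\tag{18}$$

If $\mathsf P_0(\tau_m\le H)<1/2$, then (18) gives regret at least $cT$. If $\mathsf P_i(\tau_i\le H)\ge1/4$ for some $i\ge1$, then (16) gives regret at least $cT\epsilon$. Suppose neither holds.

The event $\{\tau_i\le H\}$ is determined by the history stopped just before $Z_{\tau_i}$ is observed. Its probabilities under $\mathsf P_0$ and $\mathsf P_i$ differ by at least $1/4$. By Pinsker's inequality, the KL divergence between the two laws of this history is at least $1/8$. The divergence between Bernoulli laws with means $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/(\theta'(1-\theta'))$. The chain rule and (15) then give

$$\frac18\le C\eta^2\,\mathsf E_0\sum_{t<\tau_i}y_t^2.\tag{19}$$

For $t<\tau_{i-1}$, we have $p_t>a_{i-1}-\eta\ge a_i$, so $y_t=0$. The term $t=\tau_{i-1}$, if present, is at most one. For the other terms, use

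$$y_t^2\le4v_t^2+\epsilon+\epsilon^{-\alpha/2}y_t^{2+\alpha}\,\mathbb I_{\{y_t>2v_t\}}.$$

By (17), the last terms sum over $t<\tau_i$ to at most $\epsilon^{1-\alpha/2}/c_1\le C$. The event $\{\tau_{i-1}<t\le\tau_i\}$ is determined before period $t$. On this event, the conditional mean of $v_t^2$ is $\Phi_{t-1}(a_i)<\epsilon$. Thus

$$\mathsf E_0\sum_{t<\tau_i}y_t^2\le C+5\epsilon\,\mathsf E_0[\tau_i-\tau_{i-1}].$$

For small $\eta$, (19) yields $\mathsf E_0[\tau_i-\tau_{i-1}]\ge c\,\eta^{-4-\alpha}$. Sum over the $m\ge c\,\eta^{-\gamma}$ values of $i$ and apply (18).

In every case, some $f_i$ has regret at least

$$c\min\{T\eta^{2+\alpha},\ \eta^{-4-\alpha-\gamma}\}.$$

Choose $\eta$ within a constant factor of $T^{-1/(6+2\alpha+\gamma)}$. The resulting exponent is $(4+\alpha+\gamma)/(6+2\alpha+\gamma)=(2+D)/(4+D)$. ∎

**Proof of Theorem 2 when $D=d$.** We follow Chen and Gallego (2021). Let $\mu$ be uniform, and partition the cube into cubes $B$ of side $\Delta=1/\lceil T^{1/(4+d)}\rceil$. Given bits $w_B$, let $u(x)=c_2w_B\operatorname{dist}(x,\partial B)$ on $B$, where $c_2=\min\{1/2,\kappa-1,M_4\}$. Put

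$$f(x,p)=M_2\,p\big(\tfrac43-p+u(x)(\tfrac23-p)\big).$$

This is a parabola with leading coefficient $-M_2(1+u)$ and maximizer $(2+u)/(3+3u)$. Averaging over a rectangle only averages $u$, so Assumptions 2 and 3 hold. The purchase probability is decreasing and lies in $[M_2/4,1/2]$.

Take two instances that differ only in $w_B$. Let $R_B$ and $R_B'$ be the regrets accrued in $B$ when $w_B=0$ and $w_B=1$. The KL divergence from the first instance to the second is at most

$$C\Delta^2\sum_t\mathsf E\big[(p_t-\tfrac23)^2\,\mathbb I_{\{X_t\in B\}}\big]\le C\Delta^2R_B.$$

On the concentric cube of side $\Delta/2$, the two optimal prices differ by at least $c\Delta$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Apply this in each period, conditionally on $X_t$, to the test that selects the optimal price nearer to $p_t$. We obtain

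$$R_B+R_B'\ge c\,T\Delta^{d+2}\exp(-C\Delta^2R_B).$$

Whether or not $R_B\ge\Delta^{-2}$, it follows that $R_B+R_B'\ge c\Delta^{-2}$. Averaging over the bits and summing over $B$ gives regret at least $c\Delta^{-2-d}$. ∎

**Proof of Proposition 1.** Let $g(p)=\bar Mp(2-p)$, whose optimal price is $1$. With $P$ as in Section 5, now for any $\kappa>1$, put $h=\max\{P,g\}$ on $[1-\lambda,1]$ and $\tilde g=h^{1-\lambda}$. Since $P\le h\le\max\{P,\bar M\}$, the computation in Proposition 2 shows that $\tilde g$ satisfies Assumption 2, with optimal price $1-\lambda$. Since $P(1)<g(1)$, we have $\tilde g=g$ on $[1-c_3,1]$ for some $c_3\in(0,\lambda/2)$.

The event that a price below $1-c_3$ is charged by period $\lfloor T/2\rfloor$ has the same probability under $g$ and $\tilde g$. If this probability is below $1/2$, the regret under $\tilde g$ is linear. If the event occurs, the guarantee caps all later prices at $1-c_3/2$ on a ball of radius $c_3/(2L)$. So if its probability is at least $1/2$, the regret under $g$ is linear. ∎
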